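# The Sharp Step Size of an Inertial Tseng Method When Inverse Strong Monotonicity Holds Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Husain et al. proposed an inertial Tseng method for a common solution of a variational inequality and a monotone inclusion. Their step size bound is $2\gamma$, where the operator $\mathcal T$ of the variational inequality is $\gamma$-inverse strongly monotone on the feasible set. The method, however, evaluates $\mathcal T$ outside that set. We find the correct bound when $\mathcal T$ is also monotone and $L$-Lipschitz continuous on the whole space. Put $\kappa=2\sqrt{\gamma L}$. Under the usual conditions on the other parameters, the method converges strongly if a common solution exists and the limiting step is below $\lambda^*=2\gamma\,\kappa^{-2\kappa/(\kappa-1)}$. No larger bound is valid for all values of the parameter $\mu\in(0,1)$ in the step size rule. For $L=1/\gamma$, the bound is $\gamma/8$. For each fixed $\mu$, the exact threshold above which the iterates can converge to a non-solution is $2\lambda^*/(1+\mu^2)$. The main tool is a three-point inequality with best constant. The worst operators are nonlinear: for affine operators, $\lambda^*$ is replaced by the strictly larger number $2\gamma/(1+\kappa)^2$.

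**Keywords:** variational inequality problem; monotone inclusion problem; inverse strong monotonicity; Tseng method; sharp step size

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal D\subset\mathcal H$ is nonempty, closed and convex. The variational inequality problem, which goes back to Hartman and Stampacchia [1], is to

$$\text{find } g\in\mathcal D \text{ such that } \langle \mathcal Tg,q-g\rangle\ge0\quad\forall q\in\mathcal D.\tag{1}$$

The monotone inclusion problem for $\mathcal P:\mathcal H\to\mathcal H$ and $\mathcal Q:\mathcal H\to2^{\mathcal H}$ is to

$$\text{find } g\in\mathcal H \text{ such that } 0\in(\mathcal P+\mathcal Q)g.\tag{2}$$

We write $\mathrm{VI}(\mathcal D,\mathcal T)$ and $\Gamma$ for the two solution sets, and $\mathcal J$ for their intersection.

In 2000, Tseng [2] solved (2) for monotone Lipschitz $\mathcal P$ by adding a correction to the forward–backward step. In 2005, Iiduka and Takahashi [3] used $P_{\mathcal D}(I-\lambda\mathcal T)$, with $\lambda<2\gamma$, in a strongly convergent method for a $\gamma$-inverse strongly monotone $\mathcal T:\mathcal D\to\mathcal H$. Their iterates stay in $\mathcal D$. Gibali and Thong [4] and Tan and Cho [5] later gave strongly convergent Tseng methods with adaptive steps.

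In 2022, Husain et al. [6] joined these constructions in order to find a point of $\mathcal J$:

$$\begin{cases}
w_m=v_m+\theta_m(v_m-v_{m-1}),\\
z_m=P_{\mathcal D}(I-\lambda_m\mathcal T)w_m,\\
y_m=(I+\lambda_m\mathcal Q)^{-1}(I-\lambda_m\mathcal P)z_m,\\
s_m=y_m-\lambda_m(\mathcal Py_m-\mathcal Pz_m),\\
v_{m+1}=\xi_m\psi(v_m)+(1-\xi_m)s_m.
\end{cases}\tag{3}$$

Here $\psi$ is a contraction, $\lambda_1>0$, $\mu\in(0,1)$, and

$$\lambda_{m+1}=\min\Big\{\lambda_m,\ \frac{\mu\|z_m-y_m\|}{\|\mathcal Pz_m-\mathcal Py_m\|}\Big\},\tag{4}$$

with $\lambda_{m+1}=\lambda_m$ if the denominator vanishes. Their Theorem 1 asserts strong convergence when $\mathcal T$ is $\gamma$-inverse strongly monotone on $\mathcal D$ and $\limsup\lambda_m<2\gamma$.

The Tseng step can leave $\mathcal D$, even without inertia, so (3) needs values of $\mathcal T$ that this hypothesis does not control. If $\mathcal T$ is $\gamma$-inverse strongly monotone on all of $\mathcal H$, the bound $2\gamma$ is valid (Remark 1). That is a stronger assumption. For example, $\mathcal T(x,y)=(\tanh x+y,\ \tanh y-x)$ is monotone and Lipschitz on $\mathbb R^2$. It is inverse strongly monotone on every bounded set, but not on $\mathbb R^2$.

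We therefore keep inverse strong monotonicity on $\mathcal D$, and elsewhere ask of $\mathcal T$ only what is asked of $\mathcal P$: monotonicity and Lipschitz continuity, say with constant $L$. Put

$$\kappa=2\sqrt{\gamma L},\qquad C(\kappa)=\kappa^{2\kappa/(\kappa-1)},\qquad K=\frac{C(\kappa)}{4\gamma},\qquad \lambda^*=\frac1{2K}=\frac{2\gamma}{C(\kappa)},\tag{5}$$

with $C(1)=e^2$ by continuity. We prove that $\lambda^*$ is the best replacement for $2\gamma$ that does not depend on $\mu$. It is always smaller than $2\gamma$. Inverse strong monotonicity gives the Lipschitz constant $1/\gamma$ on $\mathcal D$. If $\mathcal T$ keeps this constant on $\mathcal H$, the loss is a factor of exactly $16$.

The proof rests on the inequality

$$\langle\mathcal Tg-\mathcal Tw,\ z-g\rangle\le K\|w-z\|^2\qquad\forall g,z\in\mathcal D,\ \forall w\in\mathcal H.\tag{6}$$

For globally inverse strongly monotone operators, (6) is classical with constant $1/(4\gamma)$, and estimates of this kind underlie [7,8]. The classical proof applies inverse strong monotonicity to the pair $w,g$, which we cannot do. The direct estimate available to us is $L\|w-z\|\|z-g\|$, which is only of first order in $\|w-z\|$. We know of no earlier version of (6) under our hypotheses, with any constant.

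Among related results, Drori [9] showed that a standard inequality for smooth convex functions can fail on a proper convex domain. Ryu et al. [10] showed that pairwise inequalities do not characterize restrictions of monotone Lipschitz operators, so we construct our examples on the whole plane. Sharp parameter ranges for other splitting methods were recently obtained from linear rotations by Shehu [11] and by Soe, Tam and Vetrivel [12]. Here affine operators cannot give the sharp constant.

Our averaging over curves is in the spirit of the duality between monotone maps and systems of strings in [13]. The extremal operator is built from an envelope, as in Hopf's formula [14]. Once (6) is known, the convergence proof follows the usual pattern [4,5].

## 2. Preliminaries

A mapping $\mathcal T$ is *monotone* on a set $E$ if $\langle\mathcal Tp-\mathcal Tq,p-q\rangle\ge0$ for all $p,q\in E$. It is *$\gamma$-inverse strongly monotone* on $E$ if

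$$\langle\mathcal Tp-\mathcal Tq,p-q\rangle\ge\gamma\|\mathcal Tp-\mathcal Tq\|^2\qquad\forall p,q\in E.$$

The metric projection satisfies $\langle v-P_{\mathcal D}v,q-P_{\mathcal D}v\rangle\le0$ for $q\in\mathcal D$. We denote the normal cone by $N_{\mathcal D}$.

**Lemma 1** ([15,16]). *If $\mathcal T$ is monotone and continuous on $\mathcal D$, then $\mathcal T+N_{\mathcal D}$ is maximal monotone, with zero set $\mathrm{VI}(\mathcal D,\mathcal T)$. If $\mathcal P$ is monotone and continuous on $\mathcal H$ and $\mathcal Q$ is maximal monotone, then $\mathcal P+\mathcal Q$ is maximal monotone. A maximal monotone operator has a closed convex zero set and a sequentially weak–strong closed graph.*

**Lemma 2** ([17]). *Let $a_m\ge0$, $\delta_m\in(0,1)$, $\sum\delta_m=\infty$, and $a_{m+1}\le(1-\delta_m)a_m+\delta_mt_m$. Suppose that $\limsup_k t_{m_k}\le0$ for every subsequence with $\liminf_k(a_{m_k+1}-a_{m_k})\ge0$. Then $a_m\to0$.*

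The upper bound and the example use the same weight. Put $r=C(\kappa)/\kappa$. Then $r>1$, $r^{(\kappa-1)/(\kappa+1)}=\kappa$, and $K=Lr/\kappa$. Define

$$b(x)=\begin{cases}1,&x\le1,\\ x^{-\kappa/(1+\kappa)},&x\ge1.\end{cases}$$

Let $\pi$ be the measure on $[1,r]$ with density $(1+\kappa)^{-2}x^{-2/(1+\kappa)}$, together with an atom of mass $\kappa/(1+\kappa)$ at $r$. Put $N(x)=\pi(\{\sigma:\sigma<x\})$.

**Lemma 3.** *The measure $\pi$ is a probability measure, and*

$$\int_0^xb=(1+\kappa)xb(x)-\kappa\quad(x\ge1),\qquad\int_0^rb^2=2+\frac1\kappa,\tag{7}$$

$$(1+\kappa)\int_{[x,r]}b\,d\pi=b(x)\big(1+(\kappa^2-1)N(x)\big)\qquad(0\le x\le r).\tag{8}$$

**Proof.** The first identity in (7) follows by integration. The value of $r$ gives

$$\int_1^rx^{-2\kappa/(1+\kappa)}dx=\frac{1+\kappa}\kappa,\qquad\int_1^rx^{-2/(1+\kappa)}dx=1+\kappa,$$

including when $\kappa=1$. This proves the rest of (7). It also gives $N(r)=1/(1+\kappa)$, so $\pi$ has mass one.

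For $1\le x\le r$ we have $1+(\kappa^2-1)N(x)=x^{(\kappa-1)/(\kappa+1)}$, so the right side of (8) is $x^{-1/(1+\kappa)}$. On $(1,r)$, both sides have derivative $-(1+\kappa)^{-1}x^{-(\kappa+2)/(\kappa+1)}$. Both equal $\kappa b(r)$ at $r$, and both are constant on $[0,1]$. ∎

## 3. Main Result

We use the following assumptions.

**(A1)** $\mathcal T:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz on $\mathcal H$, and $\gamma$-inverse strongly monotone on $\mathcal D$.

**(A2)** $\mathcal P$ is monotone and Lipschitz, $\mathcal Q$ is maximal monotone, and $\mathcal J\ne\emptyset$.

**(A3)** $\psi$ is $\tau$-Lipschitz with $\tau\in[0,1)$, $\xi_m\in(0,1)$, $\theta_m\in[0,1)$, $\xi_m\to0$, $\sum\xi_m=\infty$, and $\theta_m\|v_m-v_{m-1}\|/\xi_m\to0$.

The steps (4) are nonincreasing, and they are bounded away from zero because $\mathcal P$ is Lipschitz. Let $\lambda_\infty>0$ be their limit.

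**Theorem 1.** *Let $\gamma,L>0$ and $\mu\in(0,1)$, let $\lambda^*$ be given by (5), and let $\{v_m\}$ be generated by (3)–(4).*

*(a) If (A1)–(A3) hold and $\lambda_\infty<\lambda^*$, then $\{v_m\}$ converges strongly to the point $g=P_{\mathcal J}\psi(g)$.*

*(b) If (A1)–(A3) hold, $\lambda_\infty<2\lambda^*/(1+\mu^2)$, and $\{v_m\}$ converges strongly, then its limit belongs to $\mathcal J$.*

*(c) Let $\lambda>2\lambda^*/(1+\mu^2)$. In $\mathbb R^2$ there are a segment $\mathcal D\ni0$, a mapping $\mathcal T$ and affine mappings $\mathcal P,\mathcal Q$ satisfying (A1)–(A2), and a point $w^*\notin\mathcal D$, with the following property. For every contraction $\psi$ there is $\eta>0$ such that, if*

$$v_0=v_1=0,\qquad\lambda_1=\lambda,\qquad\xi_m,\theta_m\in[0,\eta],\qquad\xi_m\to0,$$

*then $\lambda_m=\lambda$ for all $m$ and $v_m\to w^*$.*

In (c), the choice $\xi_m=1/(m+m_0)$, $\theta_m=\xi_m^2$ with $m_0$ large satisfies (A3). Letting $\mu\uparrow1$ shows that no number larger than $\lambda^*$ makes (a) true for every $\mu$.

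We first prove the inequality on which Theorem 1 depends.

**Theorem 2.** *Under (A1), inequality (6) holds with $K=C(\kappa)/(4\gamma)$. For all $\gamma,L>0$, this constant is best possible, already in $\mathbb R^2$.*

**Proof of the inequality.** If $w=z$, monotonicity suffices. Otherwise, the rescaling $\mathcal T\mapsto\varrho^{-1}\mathcal T(\varrho\,\cdot)$, $\mathcal D\mapsto\varrho^{-1}\mathcal D$ preserves (A1) and allows us to assume $\|w-z\|=1$. Put $d=(g-z)/r$, $n=w-z$, and

$$f(x,y)=\langle\mathcal T(z+xd+yn),d\rangle,\qquad h(x,y)=\langle\mathcal T(z+xd+yn),n\rangle.$$

The map $(f,h)$ is monotone and Lipschitz on $\mathbb R^2$, and $h$ is $L$-Lipschitz in $y$. The left side of (6) equals $r\Delta$, where $\Delta=f(0,1)-f(r,0)$. We must show that $\Delta\le L/\kappa$.

Let $u(x)=\frac{d}{dx}h(x,0)$. For $0\le x\le r$, the point $z+xd$ lies in $\mathcal D$. Inverse strong monotonicity, applied to difference quotients, gives $\frac d{dx}f(x,0)\ge\gamma u(x)^2$ almost everywhere on $[0,r]$. Hence, for $\sigma\in[1,r]$,

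$$f(\sigma,0)-f(r,0)\le-\gamma\int_\sigma^ru^2.\tag{9}$$

Define $Y_\sigma$ on $[0,\sigma]$ by

$$Y_\sigma(0)=1,\qquad Y_\sigma'(x)=\frac{b(x)-(1+\kappa)b(\sigma)}\kappa .$$

By (7), $Y_\sigma(\sigma)=0$. The derivative $Y_\sigma'$ is Lipschitz and nonincreasing. Thus $Y_\sigma$ is concave, and therefore nonnegative. Monotonicity along its graph gives

$$\frac d{dx}f(x,Y_\sigma(x))+Y_\sigma'(x)\frac d{dx}h(x,Y_\sigma(x))\ge0\quad\text{a.e.}\tag{10}$$

Write

$$h(x,Y_\sigma(x))=h(x,0)+LY_\sigma(x)-j_\sigma(x).$$

The function $j_\sigma$ is Lipschitz and nonnegative, and $j_\sigma(\sigma)=0$. Its initial value $j_0=L+h(0,0)-h(0,1)$ does not depend on $\sigma$. Integration by parts gives

$$-\int_0^\sigma Y_\sigma'j_\sigma'=j_0Y_\sigma'(0)+\int_0^\sigma Y_\sigma''j_\sigma\le j_0Y_\sigma'(0).$$

Integrating (10) and adding (9), we obtain

$$\Delta\le j_0Y_\sigma'(0)+\int_0^\sigma uY_\sigma'+L\int_0^\sigma(Y_\sigma')^2-\gamma\int_\sigma^ru^2.\tag{11}$$

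We now average (11) with respect to $\pi$. By (8),

$$\int_{[x,r]}Y_\sigma'(x)\,d\pi(\sigma)=-\kappa N(x)b(x)\qquad(0\le x\le r).\tag{12}$$

Since $N(0)=0$, the first term on the right of (11) has mean zero. By Fubini's theorem, the second has mean $-\kappa\int_0^rNbu$ and the fourth has mean $-\gamma\int_0^rNu^2$.

For the third term, $\int_0^\sigma Y_\sigma'=-1$ implies

$$\int_0^\sigma(Y_\sigma')^2=\frac1\kappa\int_0^\sigma bY_\sigma'+\frac{1+\kappa}\kappa\,b(\sigma).$$

By (12), and by (8) at $x=0$, this has mean $-\int_0^rNb^2+1/\kappa$. Since $\kappa=2\sqrt{\gamma L}$, we conclude that

$$\Delta\le\frac L\kappa-\int_0^rN\big(\sqrt L\,b+\sqrt\gamma\,u\big)^2\le\frac L\kappa.\qquad∎$$

For sharpness we stretch a planar map horizontally. Given Lipschitz functions $f,h$ on $\mathbb R^2$ and numbers $r>0$ and $\varepsilon\in(0,1)$, put

$$g=(r/\varepsilon,0),\qquad\mathcal D_\varepsilon=[0,g],\qquad\mathcal T_\varepsilon(x,y)=\big(\varepsilon[f(\varepsilon x,y)-f(r,0)],\ h(\varepsilon x,y)-h(r,0)\big).\tag{13}$$

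Note that $\mathcal T_\varepsilon g=0$.

**Lemma 4.** *Let $r$ and $b$ be as in Section 2, and define*

$$f_c(x,y)=\frac L{\kappa^2}\int_0^x(c-b)^2-\frac{2L}\kappa c(1-y),\qquad f=\min_{0\le c\le1+\kappa}f_c,\qquad h(x,y)=Ly-\frac{2L}\kappa\int_0^xb.$$

*Then $r[f(0,1)-f(r,0)]=K$. The mapping $\mathcal T_\varepsilon$ is monotone and $(L+O(\varepsilon))$-Lipschitz on $\mathbb R^2$, and it is $(\gamma^{-1}+\varepsilon^2L)^{-1}$-inverse strongly monotone on $\mathcal D_\varepsilon$.*

**Proof.** *Monotonicity.* The quadratic form of the Jacobian of $(f_c,h)$ is

$$(p_1,p_2)\mapsto L\Big(\frac{c-b(x)}\kappa\,p_1+p_2\Big)^2,$$

so $(f_c,h)$ is monotone. For $x'>x$, this says that

$$f_c(x',y')\ge f_c(x,y)-\frac{y'-y}{x'-x}\big(h(x',y')-h(x,y)\big).$$

The last term does not depend on $c$, so the inequality passes to the minimum. For $x'=x$, monotonicity follows from $\partial_yh=L$. Thus $(f,h)$ is monotone. Up to an additive constant, $\mathcal T_\varepsilon=A\circ(f,h)\circ A$ with $A=\operatorname{diag}(\varepsilon,1)$, so $\mathcal T_\varepsilon$ is monotone too.

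*Lipschitz constant.* The gradients of the $f_c$ are uniformly bounded, so $f$ is Lipschitz. Hence $\mathcal T_\varepsilon(x,y)-(0,Ly)$ has Lipschitz constant $O(\varepsilon)$.

*Values on the axis.* For $x\ge0$, the function $c\mapsto f_c(x,0)$ is convex, with derivative

$$\frac{2L}{\kappa^2}\Big(cx-\int_0^xb-\kappa\Big).$$

If $x\le1$, this is nonpositive on $[0,1+\kappa]$. If $x\ge1$, it vanishes at $c=(1+\kappa)b(x)$ by (7). In both cases $c=(1+\kappa)b(x)$ is a minimizer. It is constant for $x<1$ and a critical point for $x>1$, so the chain rule gives

$$\frac d{dx}f(x,0)=Lb(x)^2=\gamma\Big(\frac d{dx}h(x,0)\Big)^2.\tag{14}$$

Since $f(0,0)=-2L(1+\kappa)/\kappa$, (7) yields $f(r,0)=-L/\kappa$. Also $f(0,1)=0$, so $r[f(0,1)-f(r,0)]=K$.

*Inverse strong monotonicity.* Let $0\le x<x'\le r$, and let $F$ and $H$ be the increments of $f(\cdot,0)$ and $h(\cdot,0)$ over $[x,x']$. By (14) and the Cauchy–Schwarz inequality, $0\le F\le L(x'-x)$ and $\gamma H^2\le(x'-x)F$. For $p=(x/\varepsilon,0)$ and $p'=(x'/\varepsilon,0)$, it follows that

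$$\|\mathcal T_\varepsilon p'-\mathcal T_\varepsilon p\|^2=\varepsilon^2F^2+H^2\le(\varepsilon^2L+\gamma^{-1})(x'-x)F.$$

Finally, $(x'-x)F=\langle\mathcal T_\varepsilon p'-\mathcal T_\varepsilon p,p'-p\rangle$. ∎

**Proof of sharpness in Theorem 2.** Apply Lemma 4 with constants $\gamma'>\gamma$ and $L'<L$, and let $K'$ be the corresponding value in (5). For small $\varepsilon$, the pair $(\mathcal D_\varepsilon,\mathcal T_\varepsilon)$ satisfies (A1) with $\gamma$ and $L$. At $z=0$ and $w=(0,1)$, the left side of (6) equals $K'$. Moreover, $K'\to K$ as $(\gamma',L')\to(\gamma,L)$. ∎

Two more lemmas connect (6) with the algorithm. Put $\mu_m=\mu\lambda_m/\lambda_{m+1}$, so that $\mu_m\to\mu$.

**Lemma 5.** *Assume (A2). Let $\mathcal T$ be Lipschitz on $\mathcal H$ and monotone on $\mathcal D$, and suppose that (6) holds with some constant $K$. Then, for $g\in\mathcal J$,*

$$\|z_m-g\|^2\le\|w_m-g\|^2-(1-2\lambda_mK)\|w_m-z_m\|^2,\tag{15}$$

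$$\|s_m-g\|^2\le\|z_m-g\|^2-(1-\mu_m^2)\|z_m-y_m\|^2,\tag{16}$$

$$\|s_m-z_m\|^2\le(1+\mu_m^2)\|z_m-y_m\|^2.\tag{17}$$

*If $w_m\rightharpoonup q$, $w_m-z_m\to0$ and $z_m-y_m\to0$ along a subsequence, then $q\in\mathcal J$.*

**Proof.** We omit the index on the points and the step. The projection inequality, (1) and (6) give

$$\langle z-w,z-g\rangle\le-\lambda\langle\mathcal Tw,z-g\rangle\le\lambda\langle\mathcal Tg-\mathcal Tw,z-g\rangle\le\lambda K\|w-z\|^2,$$

which is (15).

By (4), $\|s-y\|\le\mu_m\|z-y\|$. Since $z-s\in\lambda(\mathcal P+\mathcal Q)y$, we have $\langle z-s,y-g\rangle\ge0$. Now (16) follows from the identity

$$\|s-g\|^2-\|z-g\|^2=\|s-y\|^2-\|z-y\|^2-2\langle z-s,y-g\rangle.$$

Monotonicity of $\mathcal P$ gives $\langle s-y,z-y\rangle\ge0$, and hence (17).

For the last assertion, the vectors

$$\lambda^{-1}(w-z)+\mathcal Tz-\mathcal Tw\in(\mathcal T+N_{\mathcal D})z,\qquad\lambda^{-1}(z-s)\in(\mathcal P+\mathcal Q)y$$

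tend to zero along the subsequence. Lemma 1 gives $q\in\mathcal J$. ∎

**Lemma 6.** *Let $f,h$ be Lipschitz on $\mathbb R^2$, and let $r,\lambda>0$ satisfy*

$$\lambda(1+\mu^2)\,r\,[f(0,1)-f(r,0)]>1.$$

*For all small $\varepsilon$, take $\mathcal D=\mathcal D_\varepsilon$ and $\mathcal T=\mathcal T_\varepsilon$ from (13). Then there are affine monotone $\mathcal P,\mathcal Q$ with $\mathcal J=\{g\}$, and a point $w^*\notin\mathcal D$, having the property stated in Theorem 1(c).*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, so that $g=r/\varepsilon$ is real. Put $\alpha=1/(1+\mu^2)$ and $\delta=1/(g+\alpha\mu)$, and define

$$\mathcal Pv=\frac{i\mu}\lambda(v-g),\qquad\mathcal Qv=\frac{i(\delta-\mu)}\lambda(v-g).\tag{18}$$

Both mappings are maximal monotone, and $\Gamma=\{g\}$. Since $\mathcal Tg=0$, we have $\mathcal J=\{g\}$. Rule (4) keeps $\lambda_m=\lambda$. Substitution in (3) gives

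$$s_m-z_m=(1-i\mu)(y_m-z_m)=\frac{(1-i\mu)i\delta}{1-i\mu+i\delta}(g-z_m)=\frac{g-z_m}{\alpha-ig}.$$

Thus $s_m=Sz_m$, where

$$Sz=z+\Big(1-\frac zg\Big)w^*,\qquad w^*=\frac{\alpha g+ig^2}{\alpha^2+g^2}\notin\mathcal D.\tag{19}$$

Here $0<\operatorname{Re}w^*\le\alpha\varepsilon/r$ and $\operatorname{Im}w^*=1-O(\varepsilon^2)$.

By hypothesis and continuity, there are $\beta>0$ and $x_0\in(0,r)$, independent of $\varepsilon$, such that

$$\lambda[f(x,y)-f(r,0)]\ge\frac\alpha r+\beta\qquad\text{if }|x|\le2x_0\text{ and }|y-1|\le\frac{2x_0}r.$$

For small $\varepsilon$ and every $z\in[0,x_0/\varepsilon]$, the point $(\varepsilon\operatorname{Re}Sz,\operatorname{Im}Sz)$ lies in this rectangle. Therefore

$$\operatorname{Re}(Sz-\lambda\mathcal TSz)\le z-\beta\varepsilon\qquad(0\le z\le x_0/\varepsilon).\tag{20}$$

First let $\xi_m=\theta_m=0$. From $v_1=0$ we get $z_1=O(\varepsilon)$, so $z_1\in[0,x_0/\varepsilon]$ for small $\varepsilon$. By (20), $z_{m+1}\le\max\{0,z_m-\beta\varepsilon\}$. Hence $z_m=0$ eventually, and $v_k=v_{k+1}=w^*$ for some $k$.

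By (20) at $z=0$, the open set $U=\{w:\operatorname{Re}(w-\lambda\mathcal Tw)<0\}$ contains $w^*$. Whenever $w_m\in U$, we have $z_m=0$ and $s_m=w^*$. Choose $\varrho>0$ such that $U$ contains the closed ball of radius $3\varrho$ about $w^*$.

Now fix $\psi$. The points $v_k,v_{k+1}$ depend continuously on finitely many of the $\xi_m,\theta_m$. Choose $\eta\in(0,1)$ so small that both points lie within $\varrho$ of $w^*$ whenever all $\xi_m,\theta_m\le\eta$, and that $\eta(|\psi(w^*)-w^*|+\varrho)\le\varrho$. If $v_{m-1}$ and $v_m$ lie within $\varrho$ of $w^*$, then $w_m\in U$, and so

$$|v_{m+1}-w^*|=\xi_m|\psi(v_m)-w^*|\le\xi_m\big(|\psi(w^*)-w^*|+\varrho\big)\le\varrho.$$

By induction this holds for all $m>k$. Since $\xi_m\to0$, we get $v_m\to w^*$. ∎

**Proof of Theorem 1.** By Theorem 2, Lemma 5 applies in (a) and (b) with $K$ from (5).

(a) The set $\mathcal J$ is closed and convex, so the contraction $P_{\mathcal J}\psi$ has a unique fixed point $g$. By (15) and (16), there is $c>0$ such that, for large $m$,

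$$\|s_m-g\|^2\le\|w_m-g\|^2-cR_m,\qquad R_m=\|w_m-z_m\|^2+\|z_m-y_m\|^2.$$

Since $\|w_m-v_m\|=o(\xi_m)$, it follows that

$$\|v_{m+1}-g\|\le\big(1-(1-\tau)\xi_m\big)\|v_m-g\|+\xi_m\big(\|\psi(g)-g\|+o(1)\big).$$

Thus $\{v_m\}$, $\{w_m\}$ and $\{s_m\}$ are bounded.

Put $a_m=\|v_m-g\|^2$. Then $\|w_m-g\|^2=a_m+o(\xi_m)$, and convexity of the squared norm gives

$$a_{m+1}\le a_m-cR_m+O(\xi_m).\tag{21}$$

Next apply $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ with $p=\xi_m(\psi(v_m)-\psi(g))+(1-\xi_m)(s_m-g)$ and $q=\xi_m(\psi(g)-g)$. This gives

$$a_{m+1}\le\big(1-(1-\tau^2)\xi_m\big)a_m+\xi_m\big(2\langle\psi(g)-g,v_{m+1}-g\rangle+o(1)\big).\tag{22}$$

Suppose that $\liminf_k(a_{m_k+1}-a_{m_k})\ge0$. By (21), $R_{m_k}\to0$. By (17) and (3), $v_{m_k+1}-w_{m_k}\to0$. Lemma 5 then places every weak cluster point of $\{v_{m_k+1}\}$ in $\mathcal J$. Since $g=P_{\mathcal J}\psi(g)$,

$$\limsup_k\langle\psi(g)-g,v_{m_k+1}-g\rangle\le0.$$

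Lemma 2, applied to (22), gives $a_m\to0$.

(b) Let $v_m\to v$. Then $w_m\to v$, $s_m\to v$ and $z_m\to z=P_{\mathcal D}(v-\lambda_\infty\mathcal Tv)$. Combining (15)–(17) and passing to the limit, we obtain

$$\Big(1-2\lambda_\infty K+\frac{1-\mu^2}{1+\mu^2}\Big)\|v-z\|^2\le0.$$

The coefficient equals $2/(1+\mu^2)-\lambda_\infty/\lambda^*$, which is positive. Hence $z=v$. Then (16) gives $z_m-y_m\to0$, and Lemma 5 gives $v\in\mathcal J$.

(c) The hypothesis says that $\lambda(1+\mu^2)K>1$. Choose $\gamma'>\gamma$ and $L'<L$ such that $\lambda(1+\mu^2)K'>1$. Take $f,h,r$ from Lemma 4 for these constants. For small $\varepsilon$, (A1) holds with $\gamma$ and $L$, and Lemma 6 applies. ∎

## 4. Consequences

The first consequence shows that affine examples cannot detect the true threshold.

**Corollary 1.** *If $\mathcal T$ is required to be affine, Theorems 1 and 2 hold with $C(\kappa)$ replaced by $(1+\kappa)^2$. Moreover, $(1+\kappa)^2<C(\kappa)$ for every $\kappa>0$.*

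**Proof.** Let $A$ be the linear part of $\mathcal T$. Put $d=z-g$, $n=w-z$ and $p=\langle Ad,d\rangle^{1/2}$. Then $\|Ad\|\le p/\sqrt\gamma$. The Cauchy–Schwarz inequality for the positive operator $A+A^*$ gives $|\langle(A+A^*)d,n\rangle|\le2p\sqrt L\|n\|$. Hence

$$\langle\mathcal Tg-\mathcal Tw,d\rangle=-p^2+\langle Ad,n\rangle-\langle(A+A^*)d,n\rangle\le-p^2+\frac{1+\kappa}{\sqrt\gamma}\,p\|n\|\le\frac{(1+\kappa)^2}{4\gamma}\|n\|^2.$$

For sharpness, take

$$f(x,y)=Lx-\frac{2L(1+\kappa)}\kappa(1-y),\qquad h(x,y)=Ly-\frac{2L}\kappa x,\qquad r=\frac{1+\kappa}\kappa.$$

This pair is monotone and satisfies (14) with $b\equiv1$, so $\mathcal T_\varepsilon$ has the properties listed in Lemma 4. Also $r[f(0,1)-f(r,0)]=(1+\kappa)^2/(4\gamma)$. The remaining proofs are unchanged.

Finally,

$$\tfrac12\ln C(\kappa)=\int_0^1\frac{\kappa\,dt}{1-t+t\kappa}>\int_0^1\frac{\kappa\,dt}{1+t\kappa}=\ln(1+\kappa).\qquad∎$$

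The second consequence concerns the projected step alone.

**Corollary 2.** *Let $\lambda>0$. The inequality*

$$\|P_{\mathcal D}(I-\lambda\mathcal T)w-g\|\le\|w-g\|\qquad\forall w\in\mathcal H,\ \forall g\in\mathrm{VI}(\mathcal D,\mathcal T)$$

*holds for all $\mathcal H,\mathcal D,\mathcal T$ satisfying (A1) if and only if $\lambda\le\lambda^*$.*

**Proof.** Sufficiency follows from the proof of (15), which uses only $g\in\mathrm{VI}(\mathcal D,\mathcal T)$. If $\lambda>\lambda^*$, choose $\mu<1$ with $\lambda>2\lambda^*/(1+\mu^2)$ and take the example of Theorem 1(c). There $P_{\mathcal D}(I-\lambda\mathcal T)w^*=0$. Since $\alpha>1/2$, (19) gives $|w^*-g|^2=g^2-(2\alpha-1)|w^*|^2<g^2$. ∎

**Remark 1.** Suppose that $\mathcal T$ is $\gamma$-inverse strongly monotone on $\mathcal H$, and put $t=\|\mathcal Tw-\mathcal Tg\|$. The left side of (6) is then at most $-\gamma t^2+t\|w-z\|\le\|w-z\|^2/(4\gamma)$, and our proof recovers the bound $2\gamma$ of [6].

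Under (A1), the same bound can be restored with one more projection per iteration: replace $\mathcal Tw_m$ by $\mathcal TP_{\mathcal D}w_m$. Indeed, $\|P_{\mathcal D}w-z\|\le\|w-z\|$ for $z\in\mathcal D$, so $\mathcal TP_{\mathcal D}$ satisfies the hypotheses of Lemma 5 with constant $1/(4\gamma)$.

**Remark 2.** Neither global assumption in (A1) can be removed. For fixed $\gamma$, we have $\lambda^*\sim1/(2L)$ as $L\to\infty$, so no positive bound depends on $\gamma$ alone. If monotonicity outside $\mathcal D$ is dropped, apply Lemma 6 with $f=x+My$, $h=0$, $r=1$ and $M$ large. For small $\varepsilon$, the other requirements of (A1) hold, and the method fails at any prescribed step size.

## 5. Numerical Example

Table 1 lists exact values of the bounds.

**Table 1.** Best step size bounds independent of $\mu$, for $\gamma=1$.

| $L$ | $\kappa$ | Bound in [6] | Affine $\mathcal T$ under (A1) | All $\mathcal T$ under (A1) |
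|---|---|---|---|---|
| $1/16$ | $1/2$ | $2$ | $8/9$ | $1/2$ |
| $1/4$ | $1$ | $2$ | $1/2$ | $2/e^2$ |
| $1$ | $2$ | $2$ | $2/9$ | $1/8$ |
| $9/4$ | $3$ | $2$ | $1/8$ | $2/27$ |

The following instance can be checked by hand. In Lemma 4, take both constants equal to $1$ and $\varepsilon=0.01$. Then $r=8$, $g=800$, $f(0,0)=-3$ and $f(8,0)=-1/2$. We have $|\partial_xf_c|\le9/4$, $|\partial_yf_c|\le3$ and $|\partial_xh|\le1$, so (A1) holds with $L=1.001$ and $\gamma=0.999$.

Choose $\mu=3/4$ and $\lambda=0.2$, and define $\mathcal P,\mathcal Q$ by (18). This step is about one tenth of $2\gamma$, and by Corollary 1 it is safe for every affine operator with these constants. Let $\psi=0$, $\theta_m=0$, $\xi_m=1/(m+99)$ and $v_0=v_1=0$. Then $z_1=0.005$.

Whenever $0\le z_m\le0.005$, formula (19) gives

$$0\le\operatorname{Re}v_{m+1}\le z_m+0.0008,\qquad0.9899\le\operatorname{Im}v_{m+1}\le1.$$

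Since $f(x,y)\ge-3(1-y)$ for $x\ge0$ and $y\le1$, we obtain

$$z_{m+1}\le\max\{0,\ z_m+0.0008-0.002(0.5-0.0303)\}\le\max\{0,\ z_m-10^{-4}\}.$$

Thus $z_m=0$ and $v_{m+1}=(1-\xi_m)w^*$ for all $m\ge51$. The iterates converge to $w^*\approx(0.000800,\ 0.999999)$, whereas the only common solution is $(800,0)$.

## 6. Conclusions

Suppose that $\mathcal T$ is $\gamma$-inverse strongly monotone on the feasible set, and monotone and $L$-Lipschitz on the whole space. Then the best step size bound for (3)–(4) that is independent of $\mu$ is $\lambda^*=2\gamma\kappa^{-2\kappa/(\kappa-1)}$. The same number is the exact threshold for quasi-nonexpansiveness of the projected step. Both facts come from the sharp inequality (6), which does not refer to any algorithm.

For fixed $\mu$, the exact threshold for convergence to a non-solution is $2\lambda^*/(1+\mu^2)$. For steps strictly between $\lambda^*$ and this value, we have excluded limits outside $\mathcal J$ but not nonconvergent orbits. The convergence threshold for fixed $\mu$ is therefore determined only up to the factor $2/(1+\mu^2)<2$.
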